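# Polynomial-Precision Transformers Recognize Exactly Uniform TC⁰

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers recognize only languages in uniform $\mathsf{TC}^0$, even with polynomially many bits of precision. Matching lower bounds have required either padding the input or letting the network grow with it. We show that neither is needed. Softmax transformers with fixed depth, fixed width, fixed rational weights and polynomial floating-point precision recognize *exactly* uniform $\mathsf{TC}^0$, the languages of first-order logic with counting quantifiers, addition and multiplication. This holds for both encoders and decoders. For encoders with layer normalization and gated feed-forward layers, one bounded, length-independent positional encoding serves for all languages. We also show, unconditionally, that decoders need polynomial precision to reach this class: with $n^{o(1)}$ bits, no constant-depth decoder can check whether an assignment satisfies a CNF formula.

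## 1 Introduction

Which languages can a transformer recognize? Chiang, Cholak and Pillay (2023) approached this question through logic. They placed a counting logic, $\mathsf{FOC}[+;\mathsf{MOD}]$, between fixed-precision and arbitrary-precision encoders, and posed the goal of an exact characterization. When precision may grow with the input length $n$, the standard upper bound is uniform $\mathsf{TC}^0$. It was proved for logarithmic precision by Merrill and Sabharwal (2023) and for polynomial precision by Chiang (2025).

This bound is generally thought to be loose. It has been matched by appending polynomially many padding symbols to the input (Merrill and Sabharwal, 2025). But an unpadded transformer performs only $O(n^2)$ arithmetic operations, while a $\mathsf{TC}^0$ circuit may have $n^{100}$ gates. For this reason, Svete et al. (2026) consider an equivalence between unpadded transformers and a natural circuit class unlikely.

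We prove such an equivalence.

**Theorem 1.** *The following are equivalent for a language $\mathcal L$.*

1. *$\mathcal L$ is recognized by a polynomial-precision transformer encoder.*
2. *$\mathcal L$ is recognized by a polynomial-precision transformer decoder.*
3. *$\mathcal L$ is definable in $\mathsf{FOC}[+,\times]$, that is, $\mathcal L$ is in uniform $\mathsf{TC}^0$.*

Each transformer here has one finite set of rational weights and makes one forward pass, with no padding or chain of thought.

The proof rests on a normal form for the logic (§4). In it, the input appears only through a constant number of averages over positions, and each quantifier costs a constant number of operations on long numbers. Attention supplies the averages and the multiplications, and floating-point rounding supplies a nearest-integer operation (§6).

We complement this with a limitation (§7). It is conjectured that log-precision transformers miss some language of $\mathsf{TC}^0$ (see Altabaa et al., 2026). We prove this for decoders, at every subpolynomial precision, using one language in uniform $\mathsf{AC}^0$.

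## 2 Preliminaries

The bracket $\mathbb I[\phi]$ is $1$ when $\phi$ holds and $0$ when it does not. We write $\lfloor x\rceil$ for the integer nearest to $x$. We call this rounding *safe* if $|x-\lfloor x\rceil|\le 1/4$. Logarithms, entropy $\mathrm H$ and mutual information $\mathrm I$ are in base 2.

Circuit classes are DLOGTIME-uniform unless stated otherwise. Functions in $\mathsf{TC}^0$ are closed under composition. They include iterated addition, iterated multiplication and division of polynomially long integers (Hesse et al., 2002).

## 3 Transformers

We use the layers of Chiang et al. (2023) and the arithmetic of Chiang (2025).

### 3.1 Input layer

The input is $w=w_1\cdots w_n\in\Sigma^*$, and we set $w_0=\mathtt{CLS}$. Position $p\in\{0,\dots,n\}$ starts with the vector $A_p=\mathrm{WE}(w_p)+\mathrm{PE}(p,n)$ of width $d$, the sum of a word embedding and a positional encoding (PE).

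### 3.2 Hidden layers

An attention head computes, at position $q$,

$$
c_q=\frac{\sum_p e^{s_{qp}}\,W^{(V)}A_p}{\sum_p e^{s_{qp}}},
\qquad
s_{qp}=\frac{W^{(Q)}A_q\cdot W^{(K)}A_p}{\sqrt d}. \tag{1}
$$

In an *encoder*, $p$ ranges over all positions. In a *decoder*, it ranges over $p\le q$. A feed-forward network (FFN) computes $W^{(2)}\max(0,W^{(1)}x+b^{(1)})+b^{(2)}$ at each position. A layer adds the outputs of its heads to the activations, and then adds the output of its FFN.

After a fixed number of layers, the transformer accepts iff an affine function of the vector at the *output position* is nonnegative. This position is $0$ in an encoder and $n$ in a decoder. All weights and word embeddings are rational and independent of $n$. We treat layer normalization in §6.4.

### 3.3 Representing numbers

**Definition 1.** A *$P$-bit float* is $0$ or $\pm m2^e$, where $m$ and $e$ are integers with $2^{P-1}\le m<2^P$ and $|e|\le P^2$. We write $\mathrm{fl}(x)$ for the float nearest to $x$, with ties to even, and we put $u=2^{1-P}$.

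Within range, the floats between $2^j$ and $2^{j+1}$ are exactly the multiples of $u2^j$.

To run a transformer at precision $P$, we round its weights and every product, quotient and square root. A sum, including an affine map with its bias, is formed exactly from its rounded summands and then rounded. The exponential is computed by Chiang's routine, with relative error at most $2^{-P}$, and then rounded. We set $x/0=0$.

Chiang (2025) permits larger exponents. Theorem 1 also holds for that choice, because the nonzero numbers used by our constructions have magnitude $2^{\pm O(P)}$.

**Definition 2.** A *polynomial-precision transformer* runs on inputs of length $n$ at precision $P(n)=(n+2)^k$, for a constant $k$. Its PE, rounded to this precision, must be computable in $\mathsf{TC}^0$ from $p$ and $n$ in unary.

Corollary 9 describes what happens without the condition on the PE.

## 4 First-Order Logic with Counting Quantifiers

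### 4.1 Definition

Variables of $\mathsf{FOC}[+,\times]$ range over $\{0,\dots,n\}$. The atomic formulas are $x+y=z$, $xy=z$, and $Q_a(x)$, which says that $w_x=a$. Formulas are closed under $\neg$, $\wedge$, $\exists y$ and $\exists^{=x}y$. The formula $\exists^{=x}y.\phi$ says that exactly $x$ values of $y$ satisfy $\phi$.

For example, $\exists x.\exists y.(y+y=x\wedge\exists^{=x}p.Q_1(p))$ says that the number of 1s is even. Multiplication lets a sentence read $w$ as an adjacency matrix, so another sentence says that a graph has a clique of size 100.

This logic defines exactly the languages in $\mathsf{TC}^0$ (Barrington et al., 1990; Immerman, 1999).

### 4.2 Normal form

Let $N=n+2$, and let $M\ge N^{12}$ be an integer. Define

$$
T_i=2^{M^i},\qquad \Delta_i=N^{M^i},\qquad
\rho_a(B)=\sum_{p\,:\,w_p=a}\frac1{B-p}\quad(a\in\Sigma\cup\{\mathtt{CLS}\}).
$$

**Definition 3.** A *term* is a finite expression built from

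- the *constants* $1$, $T_i$, $\Delta_i$ and $1/\Delta_i$, for $i\ge0$, and
- the *inputs* $\rho_a(T_i)$, for $i\ge1$,

using $+$, $-$, $\times$, the power $y\mapsto y^M$, and $\lfloor\cdot\rceil$. A term is *safe* if, for every $w$ and every $M\ge N^{12}$, all its roundings are safe and all arguments of its powers are integers.

**Theorem 2.** *For every sentence $\sigma$ of $\mathsf{FOC}[+,\times]$ there is a safe term whose value is $\mathbb I[w\models\sigma]$, for every $w$ and every $M\ge N^{12}$.*

*Proof.* See Appendix A. ∎

The idea is to represent formulas by polynomials, so that a quantifier becomes a sum $\sum_p f(p)$. If $f$ has integer coefficients, then $f(B)\equiv f(p)\pmod{B-p}$. Thus one evaluation at a very large $B$ contains all the values $f(p)$, and their sum can be read from the fractional part of $f(B)\sum_p 1/(B-p)$. Nested quantifiers need larger points, but only one evaluation each.

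## 5 From Transformers to FOC[+,×]

This direction is due to Chiang (2025, Theorem 13).

**Proposition 3.** *Every language recognized by a polynomial-precision encoder or decoder is in $\mathsf{TC}^0$.*

*Proof.* On floats with polynomially many bits, comparison, multiplication, division, iterated addition, square root and the approximate exponential are in $\mathsf{TC}^0$ (Chiang, 2025, Lemmas 10–12). Restricting a result to our exponent range requires only comparisons. A transformer is a constant-depth composition of its PE and polynomially many of these operations. ∎

The proof also covers the variants in §6.4.

## 6 From FOC[+,×] to Transformers

The following theorem completes the proof of Theorem 1.

**Theorem 4.** *Every language definable in $\mathsf{FOC}[+,\times]$ is recognized by a polynomial-precision encoder and by a polynomial-precision decoder.*

Let $E$ be the term given by Theorem 2. Assume for now that $n\ge2$, and take $M=n^{24}\ge N^{12}$. Each operation maps numbers of absolute value at most $T_i$ to a number of absolute value at most $T_{i+1}$. So there is a constant $h\ge1$ such that $H=T_h$ bounds every subterm of $E$ in absolute value.

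We use a small parameter $\eta=1/T_k$. We write $O^*(x)$ for a quantity of absolute value at most $H^C|x|$, where the constant $C$ is independent of $w$, $\eta$ and $P$. There are finitely many estimates below, so a large enough constant $k$ makes each $O^*(\eta)$ error smaller than $1/(8n)$. We then choose the polynomial $P(n)$ so that

$$
u\le(\eta/2)^{n+1}. \tag{2}
$$

A coordinate *holds* $x$ if its value at the output position is $x+O^*(\eta)$. We evaluate the subterms of $E$ in order, writing each into a fresh coordinate that starts at zero. Unused sublayers output zero. We take $d$ to be a power of 4, so that $\sqrt d$ can be absorbed into $W^{(Q)}$.

### 6.1 Constants and inputs

The word embedding contains the indicators $\mathbb I[w_p\ne a]$. The PE contains

- the constants of $E$, and the number $c=3\cdot2^{P-2}$;
- the number $\kappa_{i,p}=(n+1)/(T_i-p)$, for each $i$ occurring in an input of $E$;
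- the key $\eta p$ and the two values

$$
v_{m,p}=(n+1)\,\eta^{-m}(-1)^{m-p}\binom mp,\qquad m\in\{2,n\},
$$

which are zero for $p>m$. All of these are computable in $\mathsf{TC}^0$.

Since $0<\kappa_{i,p}\le1$, an FFN can compute at every position

$$
\max(0,\ \kappa_{i,p}-\mathbb I[w_p\ne a])=\kappa_{i,p}\,\mathbb I[w_p=a].
$$

A head with zero logits averages these numbers. The output position sees all positions, in a decoder as well as in an encoder, so it now holds $\rho_a(T_i)$.

The remaining heads that evaluate $E$ take their keys and values from the PE alone. What the other positions go on to compute is therefore irrelevant.

### 6.2 Products and powers

An FFN computes sums and differences directly. For powers, suppose that a coordinate has value $\tilde x=x+O^*(\eta)$, that $m\in\{2,n\}$, and that $x^m=O^*(1)$. Use a head with query $\tilde x$, keys $\eta p$ and values $v_{m,p}$. By the binomial theorem, its output in exact arithmetic is

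$$
\left(\frac{e^{\eta\tilde x}-1}{\eta}\right)^{m}\cdot\frac{n+1}{\sum_{p=0}^n e^{\eta p\tilde x}}
=(x+O^*(\eta))^m\,(1+O^*(\eta))
=x^m+O^*(\eta).
$$

The last step uses $|(x+\theta)^m-x^m|\le 2m|\theta|\max(1,|x|^m)$, which holds for $|\theta|\le1/(2m)$.

Now consider rounding errors. The logits have absolute value at most 1, so every summand in (1) has relative error $O(u)$. The absolute values of the summands in the numerator total at most $3(n+1)(2/\eta)^n$, and the denominator is at least $(n+1)/3$. The output therefore changes by $O(u(2/\eta)^n)$, which is $O(\eta)$ by (2). Hence the new coordinate holds $x^m$.

With $m=2$ we obtain products, using $4xy=(x+y)^2-(x-y)^2$. Applying the case $m=n$ twenty-four times gives $y^M$. The intermediate powers are bounded by $\max(1,|y|^M)\le H$, as required.

### 6.3 Nearest integers and output

Suppose that $\tilde x=x+O^*(\eta)$ and that $\lfloor x\rceil$ is safe. Then $\tilde x$ is within $3/8$ of $\lfloor x\rceil$. The sum $c+\tilde x$ lies between $2^{P-1}$ and $2^P$, where the floats are exactly the integers. Thus an FFN computes

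$$
\max(0,\mathrm{fl}(c+\tilde x))-\max(0,c)=\lfloor x\rceil
$$

with no error.

After finitely many layers, a coordinate holds the value of $E$. The output layer subtracts $1/2$, giving the correct sign with margin at least $1/4$.

For $n\le1$, let the PE be zero except for two flags, marking $n=0$ and $n=1$. A uniform head reads the input symbol, if there is one. Further FFNs clip the computed answer to the range from 0 to 1, and replace it by the correct answer when a flag is set. This proves Theorem 4. ∎

### 6.4 Layer normalization and simpler encodings

The PE above has very large entries and depends on $n$. Standard architectural components let us remove both features.

*Layer normalization*, as originally defined by Ba et al. (2016), maps $x$ to $\gamma\odot(x-\bar x)/\sqrt{\mathrm{Var}(x)}+\beta$, with nothing added to the variance. We apply it to the whole vector after each residual connection. A *gated* FFN (Shazeer, 2020) multiplies its hidden vector componentwise by $W^{(3)}x+b^{(3)}$.

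**Theorem 5.** *Each of the following classes of polynomial-precision encoders with layer normalization recognizes exactly $\mathsf{TC}^0$. PE entries are listed up to sign, omitting zeros.*

*(a) Encoders with ordinary FFNs and a bounded PE of the form $(2^{-f(n)},\ p\,2^{-f(n)},\ 2^{-g(n)},\ 2^{-h(n)})$, where $f,g,h$ are integer polynomials.*

*(b) Encoders with gated FFNs and the single positional encoding*

$$
\mathrm{PE}(p)=\left(\frac1{p+1},\ 2^{-p}\right).
$$

*Moreover, in both cases each language in $\mathsf{TC}^0$ has an encoder that is correct at every precision $P\ge(n+2)^k$, for some constant $k$.*

*Proof.* See Appendix C. ∎

In case (b), neither the weights nor the PE depend on the input length. Only the precision grows.

## 7 Decoders Need Polynomial Precision

Let CNF-EVAL consist of the strings $\#c_1\#c_2\cdots\#c_K\,{?}\,x$ of the following form. The *assignment* $x$ is in $\{0,1\}^m$. Each *clause* $c_i$ is a string of $m$ symbols, each symbol being a subset of $\{0,1\}$. For every $i$ there must be a $j$ with $x_j\in(c_i)_j$. This language is first-order definable with addition, so it is in $\mathsf{AC}^0$.

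We prove a lower bound in a model that abstracts away the arithmetic.

**Definition 4.** In a *$b$-bit causal network*, each activation $a_q^\ell$ is a string of $b=b(n)$ bits, and $a_q^0$ depends only on $w_q$. To compute $a_q^{\ell+1}$, position $q$ scans $p=0,\dots,q$, updating a $b$-bit accumulator as a function of its old value, $a_q^\ell$ and $a_p^\ell$. Then $a_q^{\ell+1}$ is a function of the accumulator and $a_q^\ell$. All these functions may depend arbitrarily on $n$, $\ell$ and the positions. After $L$ layers, $a_n^L$ determines acceptance.

A decoder with precision $P$ is such a network with $b=O(P^2+\log n)$, whatever its PE: the accumulator stores the exact partial sums in (1). The definition also covers layer normalization, fixed-point arithmetic and average-hard attention.

**Theorem 6.** *For every $L$ there is an $\epsilon>0$ such that no $L$-layer causal network with $b=O(n^\epsilon)$ recognizes CNF-EVAL. In particular, no decoder with precision $n^{o(1)}$ recognizes it.*

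The proof is an entropy version of the layer-by-layer decomposition of Chen, Peng and Wu (2024).

### 7.1 A random input

Let $\beta$ be a large integer; $o(1)$ refers to $\beta\to\infty$ with $L$ fixed. Split the assignment into blocks $L,\dots,1,0$, in that order, with lengths $n_L,\dots,n_0$. Write $m_\ell=n_0+\dots+n_\ell$ and $G_\ell=t_0\cdots t_\ell$, where

$$
\begin{aligned}
n_0&=\beta,& t_0&=\beta^{3L+2},& \lambda_0&=\beta,\\
n_{\ell+1}&=\beta\lambda_\ell,& t_{\ell+1}&=m_\ell G_\ell,& \lambda_{\ell+1}&=\beta^3t_{\ell+1}\lambda_\ell .
\end{aligned}
$$

Put $G=G_L$, so that $\lambda_L=G/\beta$.

Let $k$ be least with $(3/4)^k\le1/G$, and let $K=2^{k(L+1)}$. The random formula $F$ has $K$ independent clauses. Each clause draws $k$ independent literals from each block, with a uniform variable and a uniform sign. The assignment is uniform and independent of $F$.

The input length is at most $\beta^C$, where $C$ depends only on $L$. Set $\epsilon=1/(2C)$. Then $b\le\beta$ for large $\beta$.

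### 7.2 Predicting many answers from little information

Let $r_\ell$ be the part of the random input that precedes block $\ell$. Thus $r_L$ encodes just $F$. Call two suffixes *far* if they differ in at least a quarter of the positions of some block.

**Lemma 7.** *For each $\ell\le L$ there is a random variable $W_\ell$, jointly distributed with $r_\ell$, that determines a list of $G_\ell$ strings $s_\alpha\in\{0,1\}^{m_\ell}$ with the following properties.*

1. *Each $s_\alpha$, taken individually, is uniform and independent of $r_\ell$.*
2. *For every $\alpha$, $W_\ell$ determines the layer-$\ell$ activations of the last $m_\ell$ positions on input $r_\ell s_\alpha$.*
3. *$\mathrm I(r_\ell;W_\ell)\le\lambda_\ell$.*
4. *The largest pairwise far sublist has expected size $(1-o(1))G_\ell$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 6.* Suppose the network is correct. By property 2, $W_L$ determines which of the $s_\alpha$ satisfy $F$. Let $S$ be a largest pairwise far sublist of these, chosen as a function of $W_L$.

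A fixed assignment falsifies a random clause with probability $1/K$. It therefore satisfies $F$ with probability $(1-1/K)^K\ge1/4$. Properties 1 and 4 give $\mathbb E|S|\ge(1/4-o(1))G$.

Now fix any pairwise far list $S_0$ of size at most $G$. Two of its members both falsify a random clause with probability at most $(3/4)^k/K\le1/(GK)$. By inclusion–exclusion, some member falsifies the clause with probability at least

$$
\frac{|S_0|}K-\frac{|S_0|^2}{2GK}\ge\frac{|S_0|}{2K}.
$$

So all members satisfy $F$ with probability at most $e^{-|S_0|/2}$.

Conditioning on $W_L$ thus confines $F$ to an event of prior probability at most $e^{-|S|/2}$. A distribution supported on an event of prior probability $\pi$ has divergence at least $\log(1/\pi)$ from the prior. Hence

$$
G/\beta\ \ge\ \mathrm I(F;W_L)\ \ge\ \mathbb E|S|/2\ \ge\ (1/8-o(1))G,
$$

which is false for large $\beta$. ∎

## 8 Related Work

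### 8.1 Exact characterizations

Exact results for unpadded transformers have concerned restricted models. Masked hard attention gives the star-free languages (Yang et al., 2024). Two notions of fixed precision give temporal logics (Li and Cotterell, 2025; Yang et al., 2025). Unmasked average-hard attention without a PE gives the semialgebraic counting properties (Sälzer et al., 2025).

Earlier characterizations of $\mathsf{TC}^0$ increase the number of arithmetic operations. Li et al. (2024) use non-uniform networks of polynomial width. Merrill and Sabharwal (2025), London and Kanade (2025), and Svete et al. (2026) use polynomial padding. With padding, precision beyond logarithmic adds no power (Svete et al., 2026). Theorems 1 and 6 show that without padding it does, at least for decoders.

### 8.2 Limitations of decoders

Chen et al. (2024) gave unconditional polynomial size lower bounds for multi-layer decoders. Their hard task is a function composition chosen according to the depth. We borrow their scheme of growing blocks and apply it to one $\mathsf{AC}^0$ language for all depths.

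### 8.3 Arithmetic on long numbers

It is classical that multiplication and integer division of long numbers can simulate parallel computation (Bertoni et al., 1981; Mazzanti, 2002). Closest to our normal form is a theorem of Volkov (2016), who generates the $\mathsf{TC}^0$ functions by composing a few arithmetic functions and bitwise AND. Theorem 2 is instead built around the operations that attention provides.

Several small devices that we use are known. These include obtaining monomials from finite differences, obtaining powers from remainders, reading binomial coefficients as digits, rounding by adding a large constant, and extracting the unit roundoff from $4/3$. Park et al. (2026) study other ways in which floating-point transformers differ from exact ones.

## 9 Discussion

### 9.1 Relationship with other complexity classes

Arguments that transformers cannot track state usually assume $\mathsf{TC}^0\ne\mathsf{NC}^1$. At polynomial precision, this assumption is necessary as well as sufficient.

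**Corollary 8.** *A polynomial-precision transformer recognizes the word problem of $S_5$ iff $\mathsf{TC}^0=\mathsf{NC}^1$. Also, polynomial padding adds no power to polynomial-precision transformers.*

*Proof.* The word problem is $\mathsf{NC}^1$-complete under uniform $\mathsf{AC}^0$ reductions (Barrington et al., 1990), and padding is computable in $\mathsf{TC}^0$. Apply Theorem 1. ∎

**Corollary 9.** *With arbitrary PEs, polynomial-precision transformers recognize exactly non-uniform $\mathsf{TC}^0$.*

*Proof.* For the upper bound, hard-wire the rounded PE into the circuit.

Conversely, let $\mathcal L$ be in non-uniform $\mathsf{TC}^0$. Evaluating threshold circuits of a fixed depth is in uniform $\mathsf{TC}^0$. So there are $\mathcal L'$ in uniform $\mathsf{TC}^0$ and strings $\alpha_n$ of polynomial length such that $w\in\mathcal L$ iff $w\alpha_n\in\mathcal L'$. Evaluate the term for $\mathcal L'$ on $w\alpha_n$ as in §6, taking $M$ to be a large enough constant power of $n$. The contribution of $\alpha_n$ to each $\rho_a(T_i)$ depends only on $n$, so the PE can supply it. ∎

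### 9.2 Next steps

Our constructions use rounding deliberately, at precisions far above those used in practice. They determine the power of the polynomial-precision model, but they do not characterize transformers with exact real arithmetic. Theorem 5 also relies on nothing being added to the variance in layer normalization.

The main question we leave open is whether log-precision *encoders* are strictly weaker than $\mathsf{TC}^0$. The proof of Theorem 6 depends on causality and does not apply to them.

## A Proof of Theorem 2

We first turn formulas into polynomials, and then eliminate the sums over positions.

Let $\delta(t)=(1-t^2/N^4)^M$. For each formula $\phi$, define a polynomial $g_\phi$ in the free variables of $\phi$, with coefficients depending on $w$:

$$
\begin{aligned}
g_{x+y=z}&=\delta(x+y-z),& g_{xy=z}&=\delta(xy-z),\\
g_{\neg\phi}&=1-g_\phi,& g_{\phi\wedge\psi}&=\delta(2-g_\phi-g_\psi),\\
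g_{\exists y.\phi}&=1-\delta\Big(\sum_{y=0}^n g_\phi\Big),&
g_{\exists^{=x}y.\phi}&=\delta\Big(x-\sum_{y=0}^n g_\phi\Big),\\
g_{Q_a(x)}&=\delta\Big(1-\sum_{y\,:\,w_y=a}\delta(x-y)\Big).
\end{aligned}
$$

**Lemma 10.** *Whenever the free variables lie in $\{0,\dots,n\}$, we have $0\le g_\phi\le1$ and $|g_\phi-\mathbb I[\phi]|\le1/M$.*

*Proof.* Suppose that $|t|\le N^2$ and that $t$ is within $N/M$ of an integer $j$. Then $0\le\delta(t)\le1$. If $j=0$, Bernoulli's inequality gives

$$
\delta(t)\ge1-Mt^2/N^4\ge1-1/M.
$$

If $j\ne0$, then $|t|\ge1/2$. Since $\sqrt M\ge4N^4$, we get

$$
\delta(t)\le e^{-M/(4N^4)}\le e^{-\sqrt M}\le1/M.
$$

Now use induction on $\phi$. Each argument of $\delta$ has absolute value at most $N^2$. It contains at most $N$ approximate truth values, each with error at most $1/M$. So it is within $N/M$ of the integer obtained from the exact truth values. In each case, testing whether this integer is zero gives the required truth value. ∎

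**Lemma 11.** *Let $f\in\mathbb Z[y]$ and $A=\sum_{p=0}^n|f(p)|$. Let $B\ge8N(A+1)$ be an integer, and put $z=f(B)\rho_a(B)$. Then*

$$
\sum_{p\,:\,w_p=a}f(p)=\big\lfloor B\,(z-\lfloor z\rceil)\big\rceil,
$$

*and both roundings are safe.*

*Proof.* All sums below are over the $p$ with $w_p=a$. Since $B-p$ divides $f(B)-f(p)$, the number $z$ differs by an integer from

$$
\theta=\sum_p\frac{f(p)}{B-p}.
$$

As $B-p\ge B/2$, we have $|\theta|\le2A/B\le1/4$. Hence $z-\lfloor z\rceil=\theta$. Finally,

$$
\Big|B\theta-\sum_pf(p)\Big|=\Big|\sum_p\frac{p\,f(p)}{B-p}\Big|\le\frac{2nA}B\le\frac14. \qquad\blacksquare
$$

*Proof of Theorem 2.* Split every sum over all positions according to the symbol at that position. Then $g_\sigma$ is an expression whose shape depends only on $\sigma$ and $\Sigma$. It is built from variables, $1$ and $1/N$, using ring operations, $M$-th powers and sums $\sum_{y:w_y=a}$.

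Regard each subexpression $g$ as a polynomial in its free variables. There is a constant $c$ such that every $\Delta_c\,g$ has integer coefficients, because $\Delta_i^2$ divides $\Delta_{i+1}=\Delta_i^M$. A similar induction shows that $g$ has degree $M^{O(1)}$ and that the absolute values of its coefficients sum to at most $2^{M^{O(1)}}$. The implied constants are independent of $w$ and $M$.

We claim that, for every subexpression $g$ and every substitution of constants $T_{i_1},T_{i_2},\dots$ for its free variables, some safe term computes the resulting value. We use induction on $g$.

- Variables, constants and ring operations are immediate.
- For a power, use $g^M=(\Delta_c\,g)^M\cdot(1/\Delta_{c+1})$. The argument $\Delta_c\,g$ is an integer.
- For $\sum_{y:w_y=a}g$, let $f(y)=\Delta_c\,g(y,T_{i_1},T_{i_2},\dots)\in\mathbb Z[y]$. The bounds above give $\sum_{p=0}^n|f(p)|\le2^{M^{O(1)}}$. So there is a constant $i\ge1$ such that $B=T_i$ satisfies Lemma 11 for all $w$ and $M$. The induction hypothesis, with $T_i$ substituted for $y$, gives a safe term for $f(B)$. Apply Lemma 11 and multiply by $1/\Delta_c$.

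In particular, a safe term computes $g_\sigma$. By Lemma 10, $\lfloor g_\sigma\rceil$ is safe and equals $\mathbb I[w\models\sigma]$. ∎

## B Proof of Lemma 7

We use the fact that a Hamming ball of radius $m/4$ in $\{0,1\}^m$ has at most $2^{0.82m}$ points.

For $\ell=0$, let $W_0$ be a list of $t_0$ independent uniform strings, independent of $r_0$. Properties 1–3 are immediate. The strings are pairwise far except with probability at most $t_0^2\,2^{-0.18\beta}=o(1)$.

For the inductive step, write $W=W_\ell$, $t=t_{\ell+1}$, $\nu=n_{\ell+1}$ and $r_\ell=rz$. Here $r=r_{\ell+1}$, and $z\in\{0,1\}^\nu$ is block $\ell+1$. Given $(r,W)$, draw $z_1,\dots,z_t$ independently from the conditional distribution of $z$. The new list consists of all strings $z_is_\alpha$.

Each $(r,W,z_i)$ has the same distribution as $(r,W,z)$. This proves property 1. It also shows that, with probability one, $W$ gives the correct layer-$\ell$ activations of $s_\alpha$ on every input $rz_is_\alpha$.

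Let $W_{\ell+1}$ consist of $W$, the strings $z_i$, and two further records:

- for each $i$, the activations of block $\ell+1$ at layers $\ell$ and $\ell+1$, when the input begins with $rz_i$;
- for each $\alpha$ and each position $q$ of $s_\alpha$, the accumulator used to compute $a_q^{\ell+1}$, just after it has scanned $r$.

**Property 2.** By causality, the first record does not depend on $\alpha$. The second does not depend on $i$, because $W$ determines $a_q^\ell$ and the activations in $r$ depend only on $r$. From $W_{\ell+1}$ we can finish each scan, since all layer-$\ell$ activations of $z_is_\alpha$ are known. Together with the first record, this determines all layer-$(\ell+1)$ activations of $z_is_\alpha$.

**Property 3.** Since $z$ is uniform and independent of $r$, we have $\nu-\mathrm H(z\mid r,W)=\mathrm I(z;W\mid r)$. Therefore

$$
\begin{aligned}
\mathrm I(r;W,z_1,\dots,z_t)
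&=\mathrm I(r;W)+\mathrm H(z_1,\dots,z_t\mid W)-t\,\mathrm H(z\mid r,W)\\
&\le \mathrm I(r;W)+t\,\mathrm I(z;W\mid r)\\
&\le t\,\mathrm I(r,z;W)\ \le\ t\lambda_\ell .
\end{aligned}
$$

The two records take at most $2t\nu b+G_\ell m_\ell b\le2t\beta^2\lambda_\ell+t\beta$ bits. For $\beta\ge3$, the total is at most $\beta^3t\lambda_\ell=\lambda_{\ell+1}$.

**Property 4.** Let $\xi=\nu+\log\Pr[z\mid r,W]$. Then $\mathbb E\xi=\mathrm I(z;W\mid r)\le\lambda_\ell$. Also $\Pr[\xi<-v]\le2^{-v}$ for $v\ge0$, so $\mathbb E\max(0,\xi)\le\lambda_\ell+2$.

Call $z_i$ *typical* if its conditional probability given $(r,W)$ is at most $2^{-0.9\nu}$. By Markov's inequality, it is atypical with probability at most $10(\lambda_\ell+2)/\nu=o(1)$.

For $i\ne j$, condition on $(r,W,z_i)$. The probability that $z_j$ is typical and within distance $\nu/4$ of $z_i$ is at most $2^{-0.08\nu}$. Since $t$ is polynomial in $\beta$ and $\nu\ge\beta$, the typical $z_i$ are pairwise far with probability $1-o(1)$.

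Thus an expected $1-o(1)$ fraction of the $z_i$ form a pairwise far sublist. Its product with a pairwise far sublist of the $s_\alpha$ is pairwise far. The fraction missing from the product is at most the sum of the two missing fractions. ∎

## C Layer Normalization

Proposition 3 gives the upper bounds in Theorem 5. For the lower bounds, we rewrite the term $E$ as a program and then simulate the program.

### C.1 Programs

A *program* is a fixed list of instructions, run in parallel at all positions. Each instruction creates a new rational register from earlier ones. It may take a rational affine combination, $\max(0,x)$, a product, a quotient with nonzero divisor, a safe rounding, or the mean of a register over all positions.

The inputs always include $p$ and the indicators $\mathbb I[w_p=a]$. Dividing a mean by the mean of $\mathbb I[w_p=\mathtt{CLS}]$ gives a sum over positions, so $N$ is available. Using $\max$, a program can compute minima and compare integers.

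If $y$ and $Y$ are integers with $Y\ge8\max(1,|y|)^m$, then

$$
y^m=Y^m-(Y-y)\left\lfloor\frac{Y^m}{Y-y}\right\rceil, \tag{3}
$$

and the rounding is safe. Indeed, $Y-y$ divides $Y^m-y^m$, and $|y^m|/(Y-y)\le1/7$.

Suppose a program has $T_k$ and $T_{k+1}=T_k^M$, for a large enough constant $k$. By (3), it can compute every $M$-th power needed for $E$, including those that produce the $T_i$ from $2$ and the $\Delta_i$ from $N$. It can then compute the sums $\rho_a(T_i)$ and evaluate $E$.

In case (a), we take $M=N^{12}$, and the PE supplies $T_k$ and $T_{k+1}$. In case (b), we generate them.

**Lemma 12.** *There is a function $M(n)$ with $N^{12}\le M\le N^{O(1)}$ such that, for every constant $k$, some program computes $T_k$ given the additional input $2^p$.*

*Proof.* Let position $p$ act for the 512 indices $j=512p+i$ with $0\le i<512$. It can compute $2^j=2^i(2^p)^{512}$. We can therefore sum over $0\le j\le\nu$, where $\nu=512(n+1)-1$.

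Compute $m=\sum_{j\ge1}\mathbb I[j^4\le\nu]=\lfloor\nu^{1/4}\rfloor\ge4$. For any integer $0\le t\le\nu$ known at all positions, we have $2^t=\sum_j\mathbb I[j=t]\,2^j$. This gives $2^m$, $Y=2^{m^3}$ and $Y^m=2^{m^4}$. By (3), we can now compute $y^m$ for any integer $y$ with $|y|\le2^{m+3}$.

Let $b=2^{m+2}$. For $j\le m$, compute $j^m$, $R=(b+1)^m$ and $b^j=(2^j)^m(2^j)^2$. Then

$$
\binom mj=\left\lfloor\frac R{b^j}\right\rceil-b\left\lfloor\frac R{b^{j+1}}\right\rceil,
\qquad
(-1)^j=4^j-5\left\lfloor\frac{4^j}5\right\rceil .
$$

The roundings are safe, because the lower base-$b$ digits of $R$ contribute at most $2^m/b=1/4$, and $4^j\equiv\pm1\pmod5$. Indices $j>m$ repeat the computation for $j=m$ and get weight zero in the sums below.

Put $c_j=(-1)^j\binom mj$. For any $B>m$ known at all positions, the barycentric form of Lagrange interpolation at $0,\dots,m$ gives

$$
B^m=\left(\sum_{j=0}^m\frac{c_j\,j^m}{B-j}\right)\Bigg/\left(\sum_{j=0}^m\frac{c_j}{B-j}\right).
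$$

The divisor equals $\pm m!/\prod_{j=0}^m(B-j)$, so it is nonzero. Iterating from $B=2^m$ gives $2^{m^i}$ for every constant $i$. Finally, $m^8\ge(m+1)^4>\nu\ge N$, so $M=m^{96}$ works. ∎

Fix the resulting program. Its inputs have bit length $M^{O(1)}$, and an instruction multiplies the bit lengths of numerators and denominators by at most $O(N)$. So some $H=T_h$ bounds all numerators and denominators. In particular, every divisor has absolute value at least $1/H$.

We use $O^*$ as in §6. We assume $u\le\eta\le H^{-C}$, where $\eta$ is a power of 2 and $C$ is a sufficiently large constant.

### C.2 Representing registers

Following Chiang and Cholak (2022), we store each vector $x$ as $(x,-x)$. Rounding is symmetric, so this form is preserved and the mean is exactly zero. With $d=2\cdot4^t$, $\gamma=2^{-t}$ and $\beta=0$, layer normalization maps $x$ to $x/\|x\|$, with relative error $O(u)$ in each coordinate.

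An FFN can erase a coordinate exactly, by adding $\max(0,-x_i)-\max(0,x_i)$ to it. It can also write into unused coordinates. So one layer can perform a *step*: apply any FFN in floating-point arithmetic, and normalize the result.

A vector $(e,z_0,\dots,z_r)$ of norm $1+O(u)$ *represents* registers $x_0=1,x_1,\dots,x_r$ if $e>0$ and

$$
z_i=\eta\,(x_i+O^*(\eta))\quad\text{for all } i.
$$

**Affine combinations, maxima and means.** Compute these on the $z_i$, using $z_0$ for constants and uniform attention for means. The new coordinate is $O^*(\eta)$, so normalization multiplies everything by $1+O^*(\eta)$. This preserves the representation.

**Products and quotients.** In §C.3 and §C.4 we show how to append coordinates $y_{ij}=\eta^2(x_ix_j+O^*(\eta))$. Given these, and a register $x_c>0$, take a step that outputs only

$$
(z_c,\ y_{0c},\dots,y_{rc},\ y_{ab}).
$$

Since $x_c\ge1/H$, this vector has norm $\eta x_c(1+O^*(\eta))$. After normalization, it represents $x_0,\dots,x_r$ and $x_ax_b/x_c$. Taking $c=0$ gives products, and $x/y=xy/y^2$ gives quotients.

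**Output.** If $x_r\in\{0,1\}$ is the answer, output only $z_r-z_0/2$. This normalizes to $\pm1+O(u)$, with the correct sign.

**The unit roundoff.** We have $\mathrm{fl}(4/3)=4/3\pm u/3$. So in any step, three hidden units with bias $4/3$ and an output bias of $-4$ produce exactly

$$
\tau=3\,\mathrm{fl}(4/3)-4=\pm u.
$$

The sign depends only on $P$.

In each case, it remains to initialize the registers, produce the $y_{ij}$, and round.

### C.3 Proof of Theorem 5(b)

Take $\eta=u$. Our assumption on $\eta$ holds for every $P\ge1+C\log H$, and this bound is polynomial in $n$.

**Initialization.** The embedding $v$ consists of $1$, the symbol indicators, $1/(p+1)$ and $2^{-p}$. The first FFN sees $\lambda v$, where $\lambda=1/\|v\|$, up to relative error $O(u)$. Append $\tau$. In the next step, use the gate to output $(\lambda,\ |\tau|\lambda v)$. After normalization, this represents the entries of $v$. Quotients then give $p$ and $2^p$.

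**Products.** The gate computes $y_{ij}=\max(0,z_i)z_j-\max(0,-z_i)z_j$ directly.

**Rounding.** The floats between 1 and 2 are the multiples of $u$. Therefore

$$
\max(0,\mathrm{fl}(3/2+z_a))-3/2=\eta\lfloor x_a\rceil .
$$

This completes case (b). ∎

### C.4 Proof of Theorem 5(a)

Take $\eta=1/T_{k'}$ for a large constant $k'$, and any precision with $u\le\eta^4$. The PE is $\eta\cdot(1,p,T_k,T_{k+1})$, which has the stated form.

**Initialization.** Let the word embedding be one-hot, with coordinates $o_a$. The first normalization multiplies by $1+O^*(\eta^2)$. Keep the PE coordinates, the first of which is $z_0$. Set $e=\sum_ao_a$, and replace each $o_a$ by $\min(z_0,o_a)=z_0-\max(0,z_0-o_a)$.

**Products.** By polarization, it suffices to append $y^2+O^*(\eta^4)$ for $y=z_i\pm z_j$. First append $y$ and $s=1-e$, noting that $s=O^*(\eta^2)$. The squared norm becomes $1+y^2+O^*(\eta^4)$. So normalization changes $e$ and $s$ into

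$$
e'=e-y^2/2+O^*(\eta^4),\qquad s'=s+O^*(\eta^4).
$$

In a second step, replace the two new coordinates by $2(1-e'-s')=y^2+O^*(\eta^4)$. All earlier coordinates are multiplied by $1+O^*(\eta^2)$. We can therefore repeat this for each of the finitely many squares needed.

**Rounding.** We first copy each register to a smaller scale. For a given $i$, replace $e$ by $e+z_i$ and append $\tau$. The norm becomes $1+z_i+O^*(\eta^2)$, so the appended coordinate normalizes to

$$
\tau'=\tau\,(1-z_i+O^*(\eta^2)).
$$

In the next step, generate $\tau$ afresh and replace $\tau'$ by

$$
t_i=\tau-\tau'=\tau\eta\,(x_i+O^*(\eta)).
$$

The $z_j$ and the earlier $t_j$ are multiplied by $1+O^*(\eta)$, so we can do this for every $i$.

Now $c=\mathrm{fl}(3z_0/2)$ and $c+t_a$ both lie between $\eta$ and $2\eta$, where the floats are the multiples of $u\eta=|\tau|\eta$. Hence an FFN computes

$$
t_{r+1}=\max(0,\mathrm{fl}(c+t_a))-\max(0,c)=\tau\eta\lfloor x_a\rceil .
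$$

In the same step, output only $(\tau,t_0,\dots,t_{r+1})$. After normalization, this is a representation of $x_0,\dots,x_r,\lfloor x_a\rceil$, multiplied by the sign of $\tau$. One more step removes the sign, by replacing $e$ with $|e|$ and each $z_i$ with $|e+z_i|-|e|$. This adds an error of only $O(u)$, and completes case (a). ∎
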